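# Slow annealing can merge all clusters but one in the DA-EM algorithm for Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deterministic annealing EM (DA-EM) algorithm is meant to free EM from its dependence on initial values. Yu, Chaomurilige and Yang found the annealing parameter $\beta_{\rm bound}$ at which equal posterior probabilities lose stability, and proposed it as a lower bound for initialization. We prove that passing this bound slowly can give a very poor clustering of very easy data. Take a large sample of size $n$ from $K\ge3$ Gaussians with a common covariance, affinely independent means separated on a scale of at least $n$, and a unique smallest weight $w_1$. Fit $c\ge3$ components with free weights, means and covariances. Suppose that $w_1/c$ is below an absolute constant, or that the other $K-1$ weights are equal. With a high initial temperature, slow cooling and small random perturbations, DA-EM then sends $c-1$ components to the lightest cluster and one component to all the other clusters, with probability arbitrarily close to one. It keeps this allocation up to $\beta=1$ unless a covariance matrix degenerates. For large $c$ the result covers almost every weight vector, so adding components does not help.

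**Keywords:** EM algorithm; Deterministic annealing; Gaussian mixtures; Symmetry breaking; Parameter selection

## 1. Introduction

The EM algorithm of Dempster et al. [1] is the standard method for fitting Gaussian mixtures, and its output depends on the starting point. Jin et al. [2] constructed special well-separated mixtures on which randomly initialized EM fails with high probability, when the covariances, weights and number of components are known. More flexible models can remove such failures. Zhou et al. [3] proved that gradient EM with extra components recovers well-separated mixtures, and Balanov and Bendory [4] proved global convergence of population EM on the line when the weights are free. Both results assume a known covariance.

An older remedy is annealing. Following Rose et al. [5], Ueda and Nakano [6] proposed DA-EM, which tempers the E-step by a parameter $\beta$ that rises slowly to one. For small $\beta$ the components coincide. Yu et al. [7] computed the Jacobian at this coincident solution, which is stable below a value $\beta_{\rm bound}$ and unstable above it. They advised starting above $\beta_{\rm bound}$, but not too far above, and cooling slowly. Slow cooling is also advised in [8]. Yet in one experiment of [7], a start just above the bound found only two of three clear clusters. A Jacobian cannot explain this, because it does not say where the algorithm goes after leaving the coincident solution.

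The closest earlier work describes fixed points near such an instability. Akaho and Kappen [9] studied the first split of a mixture with fixed variance. Parker and Gedeon [10] found branches on which one class separates from the others, in annealing problems with permutation symmetry. Rose [11] noted that the outcome of annealing depends on how the components are divided at a split. We know of no earlier result that determines the final allocation for DA-EM with learned covariances.

In this paper we determine it for large samples from widely separated mixtures with affinely independent means, under the conditions of Assumption A below. The first instability separates exactly one component from the other $c-1$. That component leaves the lightest cluster, its covariance becomes thin, and its increased density captures every other cluster. The remaining components are confined to the lightest cluster unless a covariance degenerates. Thus the necessary condition $\beta\ge\beta_{\rm bound}$ of [7] cannot be made into a guarantee of good clustering by cooling more slowly or by adding components. Unlike the failure in [2], this one needs no special arrangement of the means and persists for arbitrarily large $c$.

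Section 2 describes the algorithm and the data. Section 3 contains the theorems and proofs, ending with the main result, Theorem 3. Section 4 gives examples, and Section 5 concludes.

## 2. The DA-EM algorithm for separated Gaussian mixtures

Let $X=\{x_1,\dots,x_n\}\subset\mathbb R^s$ have a nonsingular covariance matrix, and let $P[\cdot]$ denote the average over $X$. We also use the formulas below for a distribution $P$ with finite moments. Given posterior probabilities $z_i(x)$, $1\le i\le c$, one iteration computes

$$\alpha_i=P[z_i],\qquad \mu_i=\frac{P[z_ix]}{\alpha_i},\qquad \Sigma_i=\frac{P[z_i(x-\mu_i)(x-\mu_i)^T]}{\alpha_i},\tag{1}$$

$$z_i'=\frac{(\alpha_if_i)^\beta}{\sum_j(\alpha_jf_j)^\beta},\tag{2}$$

where $f_i$ is the density of $N(\mu_i,\Sigma_i)$. A prime always denotes the value after one iteration. The iteration commutes with affine changes of coordinates. By Jensen's inequality, it increases

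$$F=P\Big[\log\sum_i(\alpha_if_i)^\beta\Big]$$

strictly, unless the parameters stay unchanged [6].

The point $z^*\equiv1/c$ is fixed for every $\beta$, so a perturbation is needed to let components split [8]. We use

$$z_i(x_k)\ \leftarrow\ \frac{z_i(x_k)e^{\delta\omega_{ik}}}{\sum_jz_j(x_k)e^{\delta\omega_{jk}}},\tag{3}$$

where $0<\delta\le1$ and the $\omega_{ik}$ are independent and uniform on $[-1,1]$.

**DA-EM algorithm.**

1. Choose a schedule $\beta_0<\beta_1<\cdots$ that ends at 1. Compute $z$ from the initial parameters by (2) with $\beta=\beta_0$.
2. For each $\beta_j$ in turn, apply a fresh perturbation (3) and carry out $I$ iterations.

We next rewrite the iteration. Let $\bar P$ be the Gaussian with the mean and covariance of $P$, and let $\bar f$ be its density. Let $T=(T_0,T_1,\dots)$, with $T_0=1$, be an $L^2(\bar P)$-orthonormal basis of the polynomials of degree at most two. We identify these polynomials with their coefficient vectors. Put $J=P[TT^T]$, and let $\lambda$ be its largest eigenvalue. The matrix used in [7] has entries $T(x_k)^TT(x_r)/n$ and the same nonzero eigenvalues as $J$. Hence $\beta_{\rm bound}=1/\lambda$.

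After (2) we have $z_i=e^{g_i-Z}/c$, where the $g_i$ are quadratic polynomials with $\sum_i g_i=0$ and $Z=\log(c^{-1}\sum_je^{g_j})$. Let $\Gamma$ be the inverse of $q\mapsto\bar P[e^qT]$. Since (1) matches moments,

$$g_i'=\beta\Big(q_i-\frac1c\sum_jq_j\Big),\qquad q_i=\log\frac{c\alpha_if_i}{\bar f}=\Gamma\big(P[e^{g_i-Z}T]\big).\tag{4}$$

The point $z^*$ corresponds to $g=0$. Since $P[T]=\bar P[T]$,

$$\Gamma(P[T]+q)=q-\tfrac12\bar P[q^2T]+O(|q|^3).\tag{5}$$

Our data are as follows. The absolute constant $\epsilon_0>0$ is fixed in the proof of Theorem 2.

**Assumption A.** Let $K\ge3$ and $c\ge3$. The points $\mu^0_1,\dots,\mu^0_K\in\mathbb R^s$ are affinely independent. The matrices $\Sigma^0_l$ are positive definite, and they are all equal if $s>K-1$. The weights satisfy $0<w_1<w_2\le\dots\le w_K$, and

$$\text{(a)}\quad w_1/c\le\epsilon_0\qquad\text{or}\qquad\text{(b)}\quad w_2=\dots=w_K.$$

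The pairs $(l_k,\zeta^0_k)$, $k\ge1$, are independent, with $\Pr(l_k=l)=w_l$ and $\zeta_k^0\sim N(0,\Sigma^0_{l_k})$. The data are $x_k=R\mu^0_{l_k}+\zeta_k^0$, $k\le n$, where $R=R_n\ge n$.

Condition (a) holds automatically when $c\ge1/\epsilon_0$.

Let $X_l$ be the cluster with label $l$. Call the points of $X_1$ *foreign* to component 1, and all other points foreign to components $2,\dots,c$. We say that $z$ is **merged** if, for some numbering of the components, every component has less than a fraction $R^{-2}$ of its mass on its foreign points. This is an open condition. A covariance matrix is **degenerate** if its determinant, in the original coordinates, is below $e^{-R}$.

As in affine-invariant clustering [12], we place the means at the vertices of a simplex. There are affine coordinates $(y,\tilde y)$, with $y\in\mathbb R^K$, $\sum_l y_l=1$ and $\tilde y\in\mathbb R^{s-K+1}$, in which points of $X_l$ have

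$$y=e_l+\nu/R,\qquad\tilde y\sim N(0,\mathrm{Id}).$$

Here $\zeta=(\nu,\tilde y)$ is a centered Gaussian of rank $s$ whose law depends only on $l$.

Write $P_n$ for the empirical distribution. Let $P_\infty$ be the law under which $y=e_l$ with probability $w_l$ and $\tilde y$ is an independent standard normal vector. Almost surely, $P_n\to P_\infty$ weakly and in all moments, the empirical law of $\zeta$ in each cluster converges in the same sense, and for some $\gamma_0>0$,

$$P_n[e^{\gamma_0|\zeta|^2}]\le C,\qquad\text{so that}\quad\max_{k\le n}|\zeta_k|^2\le C\log n.\tag{6}$$

We work on this event. The letters $C$ and $\gamma$ denote positive constants that may change from line to line.

## 3. Convergence theorems for the DA-EM near the initialization bound

We first study how the iteration leaves $z^*$ for general data. Suppose that $\lambda>1$ is a simple eigenvalue of $J$, take $T_1$ to be its eigenvector, and put

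$$\chi=\tfrac12\big(P[T_1^3]-\lambda^2\bar P[T_1^3]\big).$$

We call $P$ **simple** if also $\chi\ne0$, and we then choose the sign of $T_1$ so that $\chi>0$.

Let $\xi_i$ be the $T_1$-coefficient of $g_i$, and let $g^\perp$ collect all the other coefficients. The second-order expansion of $e^{g_i-Z}$ is $1+g_i+\frac12(g_i^2-c^{-1}\sum_jg_j^2)$. So for $\beta$ near $1/\lambda$, equations (4) and (5) give

$$\xi_i'=\beta\lambda\xi_i+\beta\chi\Big(\xi_i^2-\frac{|\xi|^2}c\Big)+O\big(|\xi|^3+|g||g^\perp|\big),\qquad |g^{\perp\prime}|\le\rho|g^\perp|+C|g|^2,\tag{7}$$

with $\rho<1$. Order the values as $\xi_{(1)}\ge\dots\ge\xi_{(c)}$, and put

$$D=\xi_{(1)}-\xi_{(c)},\qquad r=\frac{\xi_{(2)}-\xi_{(c)}}D,\qquad r_0=\frac1{2c}.$$

The next lemma is an elementary form of center manifold reduction [13].

**Lemma 1.** *Let $P$ be simple and $c\ge3$. There are $C_0,\varrho_0,\gamma>0$ and $\rho_1<1$ such that the following hold for $1\le\beta\lambda\le1+\varrho_0$.*

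*(i) If $|g|\le\varrho_0$ and $|g^\perp|>C_0D^2$, then $|g^{\perp\prime}|\le\rho_1|g^\perp|$.*

*(ii) On $W=\{0<D\le\varrho_0,\ |g^\perp|\le C_0D^2\}$ we have $|g^{\perp\prime}|\le C_0D'^2$ and*

$$D'=\beta\lambda D+O(D^2),\qquad r'=r-\frac\chi\lambda r(1-r)D+O(D^2).$$

*(iii) If $g\in W$ and $r\le r_0$, then $D+\gamma D^2\le D'\le2D$ and $\xi_{(2)}\le-D/(2c)$.*

*The constants depend only on $c$ and on bounds for $\lambda$, $\chi$, $\rho$ and the error terms in (7).*

**Proof.** Since $\sum_i\xi_i=0$, we have $|\xi|^2\le cD^2$. Fix $\rho_1\in(\rho,1)$. Taking $C_0$ large and then $\varrho_0$ small, we obtain from (7) that $|g^{\perp\prime}|\le\rho_1\max(|g^\perp|,C_0D^2)$ in both (i) and (ii).

On $W$, the error in the equation for $\xi_i'$ is $O(D^3)$. The function $\xi\mapsto\lambda\xi+\chi\xi^2$ increases near zero, and order statistics are Lipschitz. Hence

$$\xi'_{(i)}-\xi'_{(c)}=(\xi_{(i)}-\xi_{(c)})\big(\beta\lambda+\beta\chi(\xi_{(i)}+\xi_{(c)})\big)+O(D^3).$$

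This gives the formulas for $D'$ and $r'$, and also $D'^2\ge\rho_1D^2$ for small $\varrho_0$.

Finally, $-\xi_{(c)}$ is the mean of the numbers $\xi_i-\xi_{(c)}$, so it lies between $D/c$ and $D(1+(c-2)r)/c$. For $r\le r_0$ it follows that $\xi_{(2)}\le-D/(2c)$ and $\xi_{(1)}+\xi_{(c)}\ge D/6$. This proves (iii). $\square$

A **splitting orbit** is an orbit $(g^{(t)})_{t\in\mathbb Z}$ at $\beta=\beta_{\rm bound}$ with $g_2=\dots=g_c$, which lies in $W$ and has $\xi_1>\xi_2$ for all $t\le0$. By Lemma 1, it tends to $0$ as $t\to-\infty$, and its time can be shifted so that $D^{(0)}\in[\varrho_0/2,\varrho_0]$. We now show that a generic small perturbation selects such an orbit.

**Theorem 1.** *Let $P$ be a simple empirical distribution and $c\ge3$. Fix $\omega$ such that $\Omega_i=\sum_k\omega_{ik}T_1(x_k)$ has a unique maximum, at $i=1$. Iterate at $\beta\ge\beta_{\rm bound}$ from the perturbation (3) of $z^*$. Then every sequence $(\beta,\delta)\to(\beta_{\rm bound},0)$ has a subsequence along which the states, taken at suitable times, converge to a point of a splitting orbit.*

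**Proof.** *Step 1: entering $W$.* Count time from the end of the first iteration. At that time $g=O(\delta)$ and $\xi_i=\beta\delta(\Omega_i-\bar\Omega)/n+O(\delta^2)$, where $\bar\Omega$ is the mean of the $\Omega_i$.

Let $t_0$ be the first time at which $|g^\perp|\le C_0D^2$. For $t<t_0$, Lemma 1(i) gives $|g^\perp|\le C\delta\rho_1^t$, and so $|\xi|\le C\delta^{1/2}\rho_1^{t/2}$. By (7), the vector $\hat\xi=(\beta\lambda)^{-t}\xi$ satisfies

$$|\hat\xi'-\hat\xi|\le C|\xi||\hat\xi|+C|g^\perp|^2.$$

Its total change up to time $t_0$ is therefore $O(\delta^{3/2})$. In particular $|\xi|\ge\gamma\delta$, which forces $t_0<\infty$. At time $t_0$ we have $D=O(\delta^{1/2})$, and the direction of $\xi$ tends to that of $\Omega-\bar\Omega$. Thus $\xi_1$ is the largest coordinate and $r\le r_1$, for a fixed $r_1\in(r_0,1)$.

*Step 2: one component separates.* By (7) and Lemma 1(ii), there is $\varrho\le\varrho_0$ such that, on $W\cap\{D\le\varrho,\ r\le r_1\}$:

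- the index of the largest coordinate does not change;
- $r'\le r-\gamma D$ if $r\ge r_0/2$;
- $r'\le r_0$ if $r\le r_0$.

While $r>r_0$, the sum of the successive values of $D$ is thus at most $1/\gamma$. With $\epsilon=\beta\lambda-1$ we also have

$$D'+\epsilon\le(D+\epsilon)(1+CD),\qquad D'\ge D(1-CD).$$

The first inequality shows that $D=o(1)$ throughout this phase. The second keeps $D$ above a positive multiple of $D^{(t_0)}$, so the phase is finite.

Afterwards $r\le r_0$, and Lemma 1(iii) brings $D$ into $[\varrho/2,\varrho]$ after a number of steps that tends to infinity. Call this time $0$ and pass to a diagonal subsequence. We obtain an orbit $(g^{(t)})_{t\le0}$ at $\beta_{\rm bound}$ that lies in $W$, with $D\le\varrho$, $r\le r_0$ and $\xi_1$ largest. By Lemma 1(iii), it tends to $0$ as $t\to-\infty$.

*Step 3: the other components coincide.* On this orbit let $d=g_i-g_j$ with $i,j\ge2$. Then $d'=\Psi(g_i)-\Psi(g_j)$, where $\Psi(q)=\beta\Gamma(P[e^{q-Z}T])$ and $Z=O(D^2)$ on the data. The average of the derivative of $\Psi$ along the segment from $g_j$ to $g_i$ is $\beta J+O(D)$. Its $(T_1,T_1)$ entry is $1+\beta\chi(\xi_i+\xi_j)+O(D^2)$.

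Let $d_1$ be the $T_1$-coefficient of $d$, and let $d^\perp$ be the rest. If $\varrho$ was chosen small enough, Lemma 1(iii) gives

$$|d_1'|\le(1-\gamma D)|d_1|+CD|d^\perp|,\qquad|d^{\perp\prime}|\le\rho_1|d^\perp|+CD|d_1|,$$

and $|d_1|+(\gamma/C)|d^\perp|$ does not increase with time. It tends to $0$ as $t\to-\infty$, so $d\equiv0$. $\square$

We next turn to the limit $P_\infty$. The Gaussian $f_p$ fitted to a positive probability vector $p$ on the vertices has determinant proportional to $\prod_l p_l$. Its squared Mahalanobis distance at $e_l$ is $1/p_l-1$. Omitting the common factor in $\tilde y$, we get

$$\log f_p(e_l)=-\frac12\sum_j\log p_j-\frac1{2p_l}+\text{const}.\tag{8}$$

**Lemma 2.** *$P_\infty$ is simple, and $\lambda$ is the root in $(1/(2w_2),1/(2w_1))$ of*

$$\sum_l\frac{w_l^2}{2\lambda w_l-1}=0.\tag{9}$$

*Moreover, $T_1(e_1)<0<T_1(e_l)$ for $l\ge2$, and $\beta_*=1/\lambda$ satisfies $2w_1<\beta_*\le\min(3w_1,2/K)$. Neither (a) nor (b) is needed here.*

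**Proof.** The orthogonal complement of the polynomials in $y$ is spanned by $\tilde y_i$, $\tilde y_i(y_l-w_l)$ and $\tilde y_i\tilde y_j-\delta_{ij}$. By independence, $J$ is the identity there.

Let $q$ be a polynomial in $y$ with values $\varphi_l=q(e_l)$ and $\sum_l w_l\varphi_l=0$. Put $p_l=w_l(1+\epsilon\varphi_l)$ in (8). The value of $\Gamma(P[T]+\epsilon Jq)$ at $e_l$ is then

$$\frac\epsilon2\Big(\frac{\varphi_l}{w_l}-\sum_j\varphi_j\Big)+\epsilon^2\Big(\frac14\sum_j\varphi_j^2-\frac{\varphi_l^2}{2w_l}\Big)+O(\epsilon^3).\tag{10}$$

So, apart from $0$ and $1$, the eigenvalues of $J$ are those of multiplication by $1/(2w_l)$, compressed to the mean-zero subspace of $L^2(w)$.

Equation (9) has a root in the stated interval, because its left side passes from $+\infty$ to $-\infty$ there. Put $\tau_l=2\lambda w_l$, so that $\tau_1<1<\tau_l$ for $l\ge2$. Then $\varphi_l=\tau_l/(\tau_l-1)$ is an eigenvector. By interlacing, the other eigenvalues of the compression are at most $1/(2w_2)$.

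The compression has dimension $K-1$ and trace $\frac12(\sum_l 1/w_l-K)\ge K(K-1)/2$. Hence $\lambda\ge K/2>1$, and $\lambda$ is a simple top eigenvalue of $J$. The test vector $1_{\{l=1\}}-w_1$ gives $2\lambda\ge(1-w_1)/w_1$, so $\beta_*\le3w_1$.

Take the values of $T_1$ to be a positive multiple of $\varphi$. The $T_1$-coefficient of any quadratic polynomial $q$ is $P[qT_1]/\lambda$. Comparing (10) with (5) therefore gives $\lambda^2\bar P[T_1^3]=\lambda^{-1}\sum_lT_1(e_l)^3$. Thus $\chi$ is a positive multiple of $\sum_l(\tau_l-2)\varphi_l^3$.

Put $d_l=\tau_l^2/|\tau_l-1|$. By (9), $d_1=\sum_{l\ge2}d_l$. Hence

$$\sum_l(\tau_l-2)\varphi_l^3=\frac{2-\tau_1}{\tau_1^3}d_1^3-\sum_{l\ge2}\frac{2-\tau_l}{\tau_l^3}d_l^3>d_1^3-\sum_{l\ge2}d_l^3\ge0.\qquad\square$$

We can now follow a splitting orbit far from $z^*$. Write $\operatorname{logit}z=\log(z/(1-z))$.

**Theorem 2.** *Under Assumption A, every splitting orbit of $P_\infty$ is independent of $\tilde y$. Let $z_l$ be the total posterior probability of components $2,\dots,c$ at $e_l$, and put $L_l=\operatorname{logit}z_l$. Along some sequence of times,*

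$$L_1\to+\infty,\qquad\max_{l\ge2}L_l\to-\infty,\qquad\log\max_{l\ge2}|L_l|=o\Big(\min_{l\ge2}|L_l|\Big).\tag{11}$$

**Proof.** *Step 1: the recursion.* The states that depend only on $y$ form an invariant subspace. Near $0$, the distance to this subspace contracts by a factor $\beta_*+o(1)<1$, because $J$ is the identity on its complement. An orbit that tends to $0$ backward in time must therefore lie in the subspace.

Write $\beta=\beta_*$ and $m=c-1$. Put

$$b=\sum_lw_lz_l,\quad a=1-b,\quad B=\operatorname{logit}b,\quad\theta=B-\log m,\quad u_l=L_l-B.$$

Component 1 is fitted to $p_l=w_l/(a+be^{u_l})$, and the others are fitted to $p_le^{u_l}$. By (2) and (8),

$$L_l'=\tilde B+\frac{h(u_l)}{\tau_l},\qquad\tilde B=\log m+\beta\theta-\frac\beta2\sum_ju_j,\tag{12}$$

where

$$h(u)=b(e^u-1)+a(1-e^{-u})=\sinh u+(b-a)(\cosh u-1).$$

Define $\tilde b$ by $\operatorname{logit}\tilde b=\tilde B$, and put $\kappa=B'-\tilde B$. Then

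$$u_l'=\frac{h(u_l)}{\tau_l}-\kappa,\qquad\theta'=\beta\theta-\frac\beta2\sum_ju_j+\kappa.\tag{13}$$

Let $\phi_b(u)=(e^u-1)/(1-b+be^u)$. This function increases in $u$ and satisfies $\partial_b\phi_b=-\phi_b^2$. Since $z_l-b=ab\,\phi_b(u_l)$, and likewise for $z_l'-\tilde b$ and $b'-\tilde b$, we have

$$\sum_lw_l\phi_b(u_l)=0,\qquad\phi_{\tilde b}(\kappa)=\sum_lw_l\phi_{\tilde b}\big(h(u_l)/\tau_l\big).\tag{14}$$

Write $u=u_1$ and $v_l=-u_l$ for $l\ge2$. Call a state *ordered* if $u$ and all the $v_l$ are positive. At very negative times $u_l=-DT_1(e_l)+O(D^2)$, so those states are ordered by Lemma 2.

Suppose that $b\ge0.65$, $u\ge0$ and $0\le v_l\le3/2$. We have $1/\phi_b(x)=\frac12\coth\frac x2+\frac{b-a}2$, and $\frac1x\le\frac12\coth\frac x2\le\frac1x+\frac x{12}$ for $x>0$. Hence $\phi_b(u)\le\min(u,1/b)$ and $|\phi_b(-v_l)|\ge v_l$. By (14),

$$\sum_{l\ge2}w_lv_l\le w_1u,\qquad\sum_{l\ge2}v_l\le\min(u,2).\tag{15}$$

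*Step 2: fixed points.* Suppose the orbit stays ordered and remains in a compact subset of $(0,1)^K$. The value of $F$ increases along it, starting from its limit $F^*$ at $z^*$. Any forward limit point is therefore a fixed point with $F>F^*$. It has $u>0$, since $u=0$ would force all $u_l=0$ and then $\theta=0$, which is $z^*$.

We claim that *no fixed point has $b\ge0.65$, $u>0$ and $0\le v_l\le3/2$ for all $l\ge2$.* Put $\sigma_l=|1-1/\tau_l|$. Equation (9) says that $\sum_{l\ge2}w_l/\sigma_l=w_1/\sigma_1$. By (15), some $l\ge2$ therefore has $\sigma_lv_l\le\sigma_1u$, and also $v_l\le u$. At a fixed point, (13) gives

$$\kappa=\sigma_1u+\frac{h(u)-u}{\tau_1}=\sigma_lv_l+\frac{h(-v_l)+v_l}{\tau_l}.$$

This is impossible, because $h(-v_l)+v_l\le h(v_l)-v_l\le h(u)-u$, the last quantity is positive, and $\tau_1<1<\tau_l$.

*Step 3: case (b).* Near $z^*$, equation (12) contracts the differences among $L_2,\dots,L_K$. So they vanish on a splitting orbit, and we write $v_l=v$. Then (12) gives $L_1'>L_2'$, so the orbit stays ordered.

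We have $h(u)/w_1=(e^u-1)/(p_1e^u)$ and $|h(-v)|/w_2=(e^v-1)/p_2$, where $p_1e^u\le1$ and $p_2\le1/(K-1)$. Therefore

$$L_1'\ge\log m+\beta\theta+\tfrac\beta2\big[e^u-1-u+(K-1)v\big],$$

$$L_2'\le\log m+\beta\theta-\tfrac\beta2\big[u+(K-1)(e^v-1-v)\big].$$

Both brackets are nonnegative and tend to infinity with $u+v$. Since $b'\ge w_1z_1'$ and $a'\ge w_2(1-z_2')$, we get $|\theta'|\le\beta|\theta|+C$. So $\theta$ is bounded, and (11) follows if $u+v$ is unbounded.

Otherwise, Step 2 gives a fixed point with $u>0$ and $F>F^*$. If $a\le1/3$ there, then (14) gives $2\tanh(v/2)\le|\phi_b(-v)|\le3/4$. So $v<1$, contrary to Step 2. Hence $a>1/3\ge1/c$.

At a fixed point, the denominator of (2) at $e_l$ equals $(af_p(e_l))^\beta w_l/(ap_l)$. Up to a constant, this gives

$$F=-(1-\beta)\log a+\Phi,\qquad\Phi=-\sum_l\Big[\Big(w_l+\frac\beta2\Big)\log p_l+\frac{\beta w_l}{2p_l}\Big].$$

With $p_2=\dots=p_K$ and $x=(1-p_1)/p_1$, differentiation gives

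$$\frac{d\Phi}{dp_1}=\frac{\beta(w_1-p_1)}{2p_1(1-p_1)}\Big(x+\frac{K-1}x-2\lambda\Big).$$

By (9), the last factor vanishes at $p_1=w_1$, where $x>K-1$. It is positive for $p_1<w_1$. Our fixed point has $p_1<w_1$ and $a>1/c$, so $F<F^*$. This is a contradiction.

*Step 4: case (a), while component 1 has small weight.* In Steps 4 and 5 all constants are absolute, and $\epsilon_0\le10^{-6}$ is taken sufficiently small. If $w_1\le\sqrt{\epsilon_0}$, put $(\bar a,\bar v)=(0.35,1/2)$. Otherwise $c\ge1/\sqrt{\epsilon_0}$, and we put $(\bar a,\bar v)=(0.01,3/2)$.

Call a state *regular* if it is ordered, $a\le\bar a$, and all $v_l\le\bar v$. From $\sinh v-v\le\frac v3(\cosh v-1)$ we get

$$h(-v)+v\ge\Big(b-a-\frac v3\Big)\frac{v^2}2\qquad(0\le v\le\bar v,\ a\le\bar a).\tag{16}$$

Thus a regular state has $h(u_l)\ge u_l+u_l^2/15$ for every $l$.

Suppose a state is regular and $\kappa\ge0$. Then the next state is ordered, by (13) and (14). Suppose also that $a'\le\bar a$. From $b'\le w_1+(1-w_1)\tilde b$ we get $e^\kappa\le b'/(b'-w_1)$. So $\kappa\le1/60$ for the first choice of $(\bar a,\bar v)$, and $\kappa\le1/2$ for the second. In both cases (16) gives $v_l'\le|h(-\bar v)|+\kappa\le\bar v$. The next state is therefore regular, and

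$$u'\ge\sinh u-\tfrac12,\qquad\text{so that }u'\ge u+2\text{ if }u\ge3.\tag{17}$$

Restart time so early that the state at time $0$ is regular, with $u\le1$ and $|\theta|\le\beta/2$. Put $U_t=\max(1,u^{(0)},\dots,u^{(t)})$ and $U_{-1}=1$. We prove by induction that $\kappa^{(t)}\ge0$ whenever the states at times $0,\dots,t$ are regular.

Since $\kappa\ge0$ at all earlier times, (13) gives

$$-(1-\beta)\theta^{(t)}\le\tfrac\beta2U_{t-1}.\tag{18}$$

Together with (15), this yields $\tilde B-B\le\frac\beta2(U_{t-1}-u+2)$ at time $t$. We claim that

$$\phi_{\tilde b}(h(u_l))\ge\phi_b(u_l)\quad\text{for all }l.\tag{19}$$

If $U_{t-1}\ge3$ or $u\ge5$, then $u\ge U_{t-1}+2$, using (17) in the first case. So $\tilde b\le b$, and (19) follows by monotonicity.

Otherwise $\theta\ge-3$, because $\beta\le2/3$, and $\tilde B-B\le5\beta/2$. Hence

$$\tilde b-b\le\tfrac52\beta a\le\tfrac52\beta e^3/m\le C\epsilon_0.$$

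All the $u_l$ now lie in $[-3/2,5]$. Replacing $u_l$ by $h(u_l)$ raises $\phi$ by at least $\gamma u_l^2$, while replacing $b$ by $\tilde b$ lowers it by at most $C\epsilon_0u_l^2$. This proves (19).

In an ordered state $h(u_l)/\tau_l\ge h(u_l)$ for every $l$. So (14) and (19) give $\kappa\ge0$, which completes the induction.

The orbit cannot stay regular forever. If it did and $u$ were bounded, then $\theta$ would be bounded by (13), and Step 2 would give a contradiction. If $u$ were unbounded, then $u\to\infty$ by (17). Equations (13) and (15) would give $\theta\to-\infty$, contrary to $a\le\bar a$.

Let $t+1$ be the first irregular time. That state is ordered and has $a>\bar a$. Hence

$$-\theta^{(t+1)}\ge\log m-\operatorname{logit}(1-\bar a)\ge\gamma\log c.$$

Inequality (18) still holds at time $t+1$, so

$$U:=U_t\ge\gamma(\log c)/w_1.\tag{20}$$

Thus $U$ exceeds any given absolute constant when $\epsilon_0$ is small, and $u^{(t)}=U$ by (17).

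At regular times $B\ge0$, and (13) and (15) give $\theta\le C$. By (12) and (20), the state at time $t+1$ has $|L_l|\le CU$ for $l\ge2$, and $L_1\ge\sinh U-CU$.

*Step 5: case (a), the remaining iterations.* Put $N=U+\max_{l\ge2}|L_l|$. We have reached an ordered state with $L_1\ge N^4$. We show that these two properties persist.

In such a state $b\ge w_1/2$ and $a\ge\frac13e^{U-N}$. By (20), $|B|\le N$, and so $v_l\le2N$. Since $\beta K\le2$ and $\log m\le CU$, equation (12) gives $\tilde B=-\frac\beta2L_1+O(N)$. Also $\beta L_1\ge\gamma N^3$, by (20). It follows that $\tilde b\le w_1/2$ and

$$L_1'\ge e^{L_1/2},\qquad-L_1-e^{2N}\le L_l'\le-\tfrac\beta4L_1\quad(l\ge2).$$

Thus $z_l'<\tilde b\le w_1/2\le b'$ for $l\ge2$, so the next state is ordered. Moreover, $N'^4\le(U+L_1+e^{2N})^4\le L_1'$. The displayed bounds therefore hold at all later times. Since $N\le L_1^{1/4}$, they imply (11). $\square$

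To transfer Theorem 2 to samples we need three estimates. Their constants do not depend on $n$, and $\asymp$ means equality up to such constants.

**Lemma 3.** *There is $\gamma_1>0$ such that the following holds for large $n$. Let $Q\le P_n$ be a measure with $(P_n-Q)(X_j)\le\gamma_1$ for some $j$, and put $Q_l=Q(X_l)+R^{-2}$. In the coordinates $(y,\tilde y)$, the Gaussian fitted to $Q$ has covariance $\Sigma$ and squared Mahalanobis distance $M$ with*

$$\det\Sigma\asymp\prod_lQ_l,\qquad\frac\gamma{Q_l}\le1+M(x)\le C\Big(\frac1{Q_l}+|\zeta|^2\Big)\quad(x\in X_l).$$

**Proof.** Every affine function has the form $\psi=d\cdot y+\tilde d\cdot\tilde y$. On $X_l$ it equals $d_l+d\cdot\nu/R+\tilde d\cdot\tilde y$. Put $E=R^{-2}|d|^2+|\tilde d|^2$. Then

$$Q[\psi^2]\le2\sum_lQ(X_l)d_l^2+CE,\qquad\sum_lQ(X_l)d_l^2\le2Q[\psi^2]+CE.$$

Regard $\zeta$ as an $s$-dimensional vector. The second-moment matrix of $(1,\zeta)$ on $X_j$ is uniformly positive definite. By the Cauchy–Schwarz inequality, removing mass $\gamma_1$ changes it by $O(\sqrt{\gamma_1})$. Hence

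$$Q[\psi^2]\ge\gamma\Big(d_j^2+R^{-2}\sum_l(d_l-d_j)^2+|\tilde d|^2\Big)\ge\gamma E.$$

Together these inequalities give $Q[\psi^2]\asymp\sum_lQ_ld_l^2+|\tilde d|^2$.

Let $S$ be the second-moment matrix of $\hat x=(y,\tilde y)\in\mathbb R^{s+1}$ under the normalization of $Q$. We have shown that $S\asymp\operatorname{diag}(Q_1,\dots,Q_K,1,\dots,1)$ as quadratic forms. Now $\det\Sigma$ is a constant multiple of $\det S$, and $1+M(x)=\hat x^TS^{-1}\hat x$. By (6), $y_l\ge1/2$ on $X_l$. The bounds follow. $\square$

For a state in which components $2,\dots,c$ coincide, let $z$ denote their total posterior probability. Put

$$\varepsilon_1=P_n[(1-z)1_{X_1}],\qquad\varepsilon_l=P_n[z1_{X_l}]\ \ (l\ge2),\qquad Y_l=\frac1{\varepsilon_l+R^{-2}}.$$

Let $Y_-$ and $Y_+$ be the smallest and largest of $Y_2,\dots,Y_K$.

**Lemma 4.** *There is $Y_0$ such that, for large $n$ and $w_1\le\beta\le1$, any such state with*

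$$\min(Y_1,Y_-)>Y_0,\qquad Y_->\log^2Y_+\tag{21}$$

*becomes merged after finitely many iterations.*

**Proof.** Apply Lemma 3 to $(1-z)P_n$ and $zP_n$, and let $M_1,M_2$ be the two distances. Then

$$\operatorname{logit}z'=-\frac\beta2\log Y_1+\frac\beta2\sum_{l\ge2}\log Y_l+\frac\beta2(M_1-M_2)+O(1).$$

By (21), $0\le\sum_{l\ge2}\log Y_l\le K\sqrt{Y_-}$. For large $Y_0$, the logit is therefore at least $\gamma Y_1-C|\zeta|^2$ on $X_1$. On the other clusters it lies between $-C(\log Y_1+Y_++|\zeta|^2)$ and $-\gamma(\log Y_1+Y_-)+C|\zeta|^2$.

For upper bounds on the $\varepsilon_l'$, use (6) and $\min(1,e^L)\le e^{\vartheta L}$ with a small fixed $\vartheta>0$. For the lower bound, keep only the points with $|\zeta|\le C$. We get

$$\varepsilon_1'\le Ce^{-\gamma Y_1},\qquad e^{-C(\log Y_1+Y_+)}\le\varepsilon_l'\le CY_1^{-\gamma}e^{-\gamma Y_-}\quad(l\ge2).\tag{22}$$

In particular,

$$Y_-'\ge\min\big(\gamma Y_1^\gamma e^{\gamma Y_-},\,R^2/2\big),\qquad\log Y_+'\le\min\big(C(\log Y_1+e^{\sqrt{Y_-}}),\,2\log R\big).$$

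For large $Y_0$ and $n$, condition (21) thus persists, and $\min_lY_l$ at least doubles until it reaches $R^2/2$. One more use of (22) gives $\varepsilon_l'\le Ce^{-\gamma R^2}$ for all $l$. That state is merged. $\square$

The last lemma does not require any components to coincide.

**Lemma 5.** *Let $n$ be large, let $w_1\le\beta\le1$, and let $z$ be merged. Suppose no covariance in (1) is degenerate. Then after one iteration, each component has posterior probability at most $e^{-R}$ at each of its foreign points. The new state is merged, and it is still merged after a perturbation (3).*

**Proof.** Let $M_i$ be the squared Mahalanobis distance of component $i$. Its mean under that component's normalized weights is $s$.

By (6), the affine function $y_1$ is within $C\sqrt{\log n}/R$ of $1_{X_1}$ on the data. Its variance under any component is therefore at most $CR^{-2}\log n$. Hence $M_i\ge\gamma R^2/\log n\ge R^{3/2}$ at the foreign points.

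Every data point has $z_j\ge1/c$ for some $j$. For that $j$ we have $\alpha_j\ge1/(cn)$ and $M_j\le scn$ at the point. Also $e^{-R}\le\det\Sigma_i\le R^C$ for all $i$, and $n\le R$. The denominator of (2) thus lies in $[e^{-CR},e^{CR}]$ at every data point.

Each component $i$ has a data point with $M_i\le s$, and there $z_i'\ge\alpha_i^\beta e^{-CR}$. At its foreign points, $z_i'\le\alpha_i^\beta e^{CR-\beta R^{3/2}/2}\le e^{-R}$. Its foreign fraction is at most $ne^{2CR-\beta R^{3/2}/2}\le e^{-R}$, however small $\alpha_i$ is. A perturbation multiplies this fraction by at most $e^4$. $\square$

We now combine these results.

**Theorem 3.** *Under Assumption A, almost surely $\beta_{\rm bound}\to\beta_*$, and the following hold for all sufficiently large $n$.*

*(i) For almost every $\omega$ there is $\eta>0$, depending on $X$ and $\omega$, with this property. If $\beta_{\rm bound}\le\beta\le(1+\eta)\beta_{\rm bound}$ and $0<\delta\le\eta$, then the iteration started from the perturbation (3) of $z^*$ becomes merged after finitely many steps.*

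*(ii) For every $\epsilon>0$ and all initial parameters with $\alpha_i>0$ and $\Sigma_i$ positive definite, there is $\eta>0$, depending also on $X$, with this property. Take any schedule with $\beta_0\le\eta$ and $\beta_{j+1}\le(1+\eta)\beta_j$, then any sufficiently small $\delta$, and then any sufficiently large $I$. With probability at least $1-\epsilon$, DA-EM reaches a merged state, and it stays merged through $\beta=1$ unless a covariance matrix degenerates.*

**Proof.** The integrands in (4), and their derivatives in $g$, are bounded by polynomials in $x$. So the maps (4) for $P_n$ converge to the map for $P_\infty$, locally uniformly and with three derivatives. By Lemma 2, $P_n$ is simple for large $n$, and $\lambda$, $T_1$ and $\chi$ converge. The constants of Lemma 1 can therefore be chosen independently of $n$.

We claim that, for large $n$, every splitting orbit of $P_n$ satisfies (21) at some time. If not, take counterexamples for infinitely many $n$, with $D^{(0)}\in[\varrho_0/2,\varrho_0]$. A diagonal subsequence converges at every time to a splitting orbit of $P_\infty$. For that orbit, with $R^{-2}$ replaced by $0$, we have $Y_1=(1+e^{L_1})/w_1$ and $Y_l=(1+e^{-L_l})/w_l$ for $l\ge2$. By (11), the strict inequalities (21) hold at some finite time. They then hold for the approximating orbits too, a contradiction.

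Fix such an $n$. By Lemma 4, every splitting orbit becomes merged. For almost every $\omega$, the numbers $\Omega_i$ are distinct, and we number the components so that $\Omega_1$ is the largest. Suppose (i) fails along a sequence $(\beta,\delta)\to(\beta_{\rm bound},0)$. By Theorem 1, states of these runs converge to a point of a splitting orbit. The iteration is continuous and being merged is an open condition, so some of these runs become merged. This contradiction proves (i).

For (ii), consider the probability that the perturbation of $z^*$ leads to a merged state. By (i) and bounded convergence, it exceeds $1-\epsilon/2$ whenever $\beta_{\rm bound}\le\beta\le(1+\eta)\beta_{\rm bound}$ and $\delta\le\eta$, for some $\eta>0$.

The first E-step gives $g=O(\beta_0)$, and (4) gives $|g'|\le C\beta_0|g|$ on a fixed neighborhood of $0$. After decreasing $\eta$, the first stage therefore converges to $z^*$. At each later $\beta_j<\beta_{\rm bound}$, the point $z^*$ is asymptotically stable. Choose $\delta\le\eta$ so that all perturbations of $z^*$ lie in these finitely many basins of attraction.

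As $I\to\infty$, the state passed to the first stage with $\beta_j\ge\beta_{\rm bound}$ then tends to $z^*$. That stage has $\beta_j\le(1+\eta)\beta_{\rm bound}$. The starting points that become merged within a given number of steps form an open set. So for large $I$, this stage becomes merged before its last iteration with probability at least $1-\epsilon$. Lemma 5 applies to all later iterations. $\square$

## 4. Numerical examples

The values below come from the formulas of Section 3. No simulation is used.

**Example 1.** For $K=3$, equation (9) says that $2\lambda$ is the larger root of

$$x^2-\Big(\sum_l\frac1{w_l}-3\Big)x+\frac{\sum_lw_l^2}{w_1w_2w_3}=0.$$

Example 2 of [7] uses the weights $0.1$, $0.2$ and $0.7$. As the clusters move apart, it reports $\beta_{\rm bound}=0.4175$, $0.277$, $0.234$ and $0.218$. Our formula gives the limit $\beta_*\approx0.216$.

**Example 2.** Take three non-collinear means in the plane, arbitrary positive definite covariances, and $w=(0.2,0.4,0.4)$. Condition (b) holds and $\beta_*=4/9$. For every $c\ge3$, a merged state puts both heavy clusters into one component, so about 40% of the points are misclassified. For $c=3$, the recursion (12) moves $(L_1,L_2)$ approximately as follows:

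$$(2.20,\,0.45)\to(3.34,\,0.34)\to(10.5,\,0.06)\to(1.5\times10^4,\,-1.7).$$

The next value of $L_2$ is about $-3\times10^3$. The assignments thus harden abruptly at a single temperature. With $K=10$, $w_1=0.091$ and nine weights equal to $0.101$, a merged state misclassifies about 81% of the points.

**Example 3.** Let $c=K$ and start from the true labels. Suppose all wrong posterior probabilities are at most $e^{-R}$. By Lemma 3, the determinants are comparable, $M_i\le C\log n$ on the component's own cluster, and $M_i\ge\gamma R^2$ elsewhere. So the same bound holds after an EM iteration, and plain EM keeps the correct clustering forever. By Theorem 3(ii), slow annealing from a small $\beta_0$ destroys this same initialization.

**Example 4.** In Fig. 3 of [7], the weights are $(0.2,0.3,0.5)$ and $\beta_{\rm bound}=0.4108$. A start at $0.42$ finds two cluster centers, while starts at $0.43$ and $0.7$ find three. This observation motivated our analysis and is consistent with it, although that data set is not covered by Assumption A.

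## 5. Conclusions

The bound of Yu et al. tells us when DA-EM leaves the coincident solution. We have determined where it goes on large, widely separated samples satisfying Assumption A, when that bound is passed slowly. One component covers $K-1$ clusters and all the others share the lightest one, and further cooling does not repair this unless a covariance degenerates. The cause is the determinant of the learned covariance, which rewards the first component that abandons a cluster.

The theorem has limits. The tolerance $\eta$ is not explicit, so we make no claim about a particular cooling factor such as $1.01$. We have not treated moderate separation or ties for the smallest weight. We also do not know whether conditions (a) and (b) can be dropped for small $c$. They are used only in Theorem 2, so that question concerns the explicit recursion (12).
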